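# ARBITRARY DYNAMICS AND UNDECIDABLE CONVERGENCE IN PRECONDITIONED NON-HERMITIAN EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned inverse iteration discretizes a flow that is explicitly solvable in the absence of a preconditioner, and that decreases the Rayleigh quotient when the matrix is symmetric. We show that no complete, checkable convergence criterion extends these two cases. In exact arithmetic, it is undecidable whether the iteration converges to the leftmost eigenvector of a nonsymmetric matrix. This holds in a fixed dimension, for rational matrices with real spectrum and diagonal preconditioners, both arbitrarily close to the identity, and for either prescribed or random starting vectors. We also show that, in sufficiently high dimension, every smooth flow on a closed manifold occurs, up to an arbitrarily small perturbation, on an attractor of the preconditioned flow. The attractor survives discretization with small steps, and it captures a random starting vector with probability as close to one as desired.

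**Key words.** eigenvalues, preconditioned eigensolvers, dynamical systems, invariant manifolds, heteroclinic networks, undecidability

**AMS subject classifications.** 65F15, 37D10, 37C29, 03D35

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, and let $N$ be a symmetric positive definite preconditioner. The simplest preconditioned method for the leftmost eigenvalue of $A$ is

$$p_{j+1}=p_j+N^{-1}(\theta_j-A)p_j,\qquad \theta_j=\theta(p_j)=\frac{p_j^TAp_j}{p_j^Tp_j}. \tag{1.1}$$

Embree and Lehoucq [7] studied it for nonsymmetric $A$ through the flow

$$\dot p=N^{-1}(\theta(p)-A)p, \tag{1.2}$$

which conserves $p^TNp$. Forward Euler with step $h$ gives

$$p_{j+1}=p_j+hN^{-1}(\theta_j-A)p_j, \tag{1.3}$$

and this is exactly (1.1) for the matrix $I+hA$.

Two cases are well understood. If $A$ is symmetric positive definite and $\|I-N^{-1}A\|_A<1$, then $\theta_j$ decreases to an eigenvalue, at a rate determined by Knyazev and Neymeyr [14]; see [1] for a weaker condition on the starting vector that ensures convergence to the smallest one. If $N=I$, then the solution of (1.2) is a multiple of $e^{-tA}p_0$ [7, 17]. A simple real eigenvalue strictly to the left of the others is then found precisely when $p_0$ is not orthogonal to its left eigenvector.

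For nonsymmetric $A$ and $N\ne I$, Embree and Lehoucq found no solution formula. They proved local convergence of the flow under a stability condition. Their main theorem [7, Theorem 6.3] transfers convergence from the flow to the iteration, under a contraction condition, when the desired eigenvector is also an eigenvector of $N$. Convergence of the flow from the given $p_0$ is a hypothesis of that theorem. The basic question therefore remains: for which $A$, $N$, and $p_0$ does the method converge?

We prove that no algorithm answers this question (Theorem 5.4). There is a single rational pair $(A,N)$ for which convergence of (1.1) from a given rational $p_0$, in exact arithmetic, is undecidable. The same is true of the flow. The pair has the following properties:

- $N$ is diagonal, and both $A$ and $N$ are as close to $I$ as we wish, so $\|I-N^{-1}A\|$ is arbitrarily small;
- all eigenvalues of $A$ are real, and the leftmost is simple;
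- the corresponding eigenvector is locally attracting and is an eigenvector of $N$.

For this $A$, either choice $N=I$ or $N=A$ would give convergence from almost every start. Random starting vectors do not remove the difficulty. Given a pair with these properties, one cannot decide whether the iteration succeeds with probability above $0.99$ or fails with probability above $0.99$.

We also determine what the flow can do in place of converging (Theorem 4.1). If $n$ is allowed to be large, any smooth dynamics on a closed manifold occurs, up to a small perturbation, on an attractor that captures most starting vectors. This behavior persists on an open set of pairs $(A,N)$. A local version, with a rotation superposed, holds even when the eigenvectors of $A$ are nearly orthonormal (Proposition 4.2).

Failure of nonsymmetric eigensolvers has been studied before. Batterson and Smillie [4] found open sets on which Rayleigh quotient iteration does not converge, and Embree [6] showed that restarted Arnoldi can discard the desired eigenvector. The results closest in spirit to ours prescribe GMRES residual norms [11] and Arnoldi Ritz values [5]. They control finitely many steps from one starting vector, whereas we control the limiting behavior of an open set of starting vectors. Universality and simulation of Turing machines are known for much larger classes of differential equations [10, 18, 20]. The obstacle here is that (1.2) is linear apart from a single scalar. We know of no earlier result of either kind for (1.1) or (1.2).

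Several tools are borrowed. We lift polynomial systems to bilinear ones by Carleman's method, as in control theory [15]. We reproduce a flow by feeding back one observable, as is done for echo state networks [12]. Computation with piecewise constant derivatives is studied in [2], and the design of heteroclinic networks from graphs in [3].

Section 2 identifies a class of bilinear systems that are limits of (1.2). Section 3 shows how to steer a random starting vector into a prescribed ball. Section 4 constructs the attractors, and section 5 proves undecidability.

## 2. Bilinear systems as eigensolver flows

Throughout, $0<\varepsilon\le1/4$, and $N$ is diagonal with $\|N-I\|<\varepsilon$. Iterates never vanish, since $p_j^TNp_{j+1}=p_j^TNp_j$. Both (1.2) and (1.3) commute with scaling, so we regard them as acting on projective space, with the sine of the angle as distance. A *random* starting vector is uniform on the unit sphere. The value $h=0$ refers to the flow. We use the standard fact that $H$ Euler steps of size $1/H$ converge to the time-one map, with all derivatives, as $H\to\infty$.

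Consider a system

$$\dot z=f+Fz+(d^Tz)\,Sz,\qquad S\text{ strictly lower triangular}. \tag{2.1}$$

Fix a diagonal matrix $D$ with distinct rational entries in $(1,1+\varepsilon)$. For $\eta>0$, the triangular matrix $G=D+\eta^{-1}S$ has distinct eigenvalues, so $W_0GW_0^{-1}=D$ for some $W_0$. For $\delta>0$ set

$$W=\begin{bmatrix}1&0\\0&\delta W_0\end{bmatrix},\qquad
A=W\begin{bmatrix}0&\eta d^T\\-G^{-1}f&-G^{-1}F\end{bmatrix}W^{-1},\qquad
N=\begin{bmatrix}1&0\\0&D^{-1}\end{bmatrix}. \tag{2.2}$$

Then $\|N-I\|<\varepsilon$. If all the data are rational, $W_0$ can be chosen rational, and then $A$ is rational.

**Lemma 2.1.** *Write $p=\alpha W[1;z]$. In the projective coordinate $z$, the flow (1.2) for the pair (2.2) is*

$$\dot z=f+Fz+\frac{\theta}{\eta}Sz+\theta Dz-(\theta-\eta d^Tz)z. \tag{2.3}$$

*As $\delta\to0$, we have $\theta/\eta\to d^Tz$. If first $\delta\to0$ and then $\eta\to0$, the right side of (2.3) tends to that of (2.1). Both limits hold with all derivatives on compact sets, uniformly for bounded $f,F,d$.*

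*Proof.* Since $W^{-1}N^{-1}W=\operatorname{diag}(1,G)$, the flow reads

$$\dot\alpha=(\theta-\eta d^Tz)\alpha,\qquad \frac{d}{dt}(\alpha z)=\alpha(f+Fz+\theta Gz).$$

This gives (2.3). The limits follow from

$$\theta=\frac{\eta d^Tz-\delta^2(W_0z)^TW_0G^{-1}(f+Fz)}{1+\delta^2\|W_0z\|^2}.\qquad\square$$

Thus a preconditioner that is nearly the identity can act, in a skewed basis, like an arbitrary nilpotent matrix multiplied by a linear feedback.

## 3. Random starting vectors

The dynamics in Lemma 2.1 occupy a tiny part of projective space. One additional coordinate suffices to send most starting vectors there. Given a pair $(A,N)$ and a unit vector $v$, define

$$\widetilde A=\begin{bmatrix}A&-\Lambda\kappa v\\0&\Lambda\end{bmatrix},\qquad \widetilde N=\begin{bmatrix}N&0\\0&1\end{bmatrix}, \tag{3.1}$$

acting on vectors $q=[p;\beta]$. The hyperplane $\beta=0$ is invariant and carries the original dynamics.

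**Lemma 3.1.** *Given a bound on $\|A\|$, there are constants $c_*,\Lambda_0>0$ with the following properties. For $0<\rho\le1$ and $\kappa\ge1$, let*

$$\mathcal T=\{[p;\beta]:\ \sin\angle(p,v)<\rho,\ \ \kappa|\beta|<c_*\rho\|p\|\}.$$

(a) *If $\Lambda\ge\Lambda_0$ and $0\le h\le c_*/\Lambda$, every orbit of $(\widetilde A,\widetilde N)$ starting in $\mathcal T$ is asymptotic to an orbit of $(A,N)$ starting within distance $2\rho$ of $v$.*

(b) *There is an integer $\kappa$ such that, for all large $\Lambda$, the flow of $(\widetilde A,\widetilde N)$ carries a compact set of probability greater than $1-\varepsilon$ into $\mathcal T$ at a common time.*

Because $\mathcal T$ is open, the conclusion of (b) persists for sufficiently small $h>0$ and under small changes in $A$.

*Proof.* (a) Let $\Phi$ be the projective Euler map of $(A,N)$. For small $h$ it is a diffeomorphism whose inverse has Lipschitz constant at most $1+Ch$. Put $b_j=\kappa|\beta_j|/\|p_j\|$. While $b_j\le c_*$, the Rayleigh quotient of $\widetilde A$ equals $\theta(p_j)+O(\Lambda b_j)$. For small $c_*$ and large $\Lambda_0$, it follows that

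$$b_{j+1}\le(1-h\Lambda/2)b_j,\qquad \operatorname{dist}(p_{j+1},\Phi p_j)\le Ch\Lambda b_j .$$

If $\Lambda_0\ge4C$, the distance between $\Phi^{-j}p_j$ and $\Phi^{-j-1}p_{j+1}$ is $O(h\Lambda b_0(1-h\Lambda/4)^j)$. These points therefore converge to some $p_*$ within $C'b_0$ of $p_0$. The same estimate, started at step $j$, gives $\operatorname{dist}(\Phi^jp_*,p_j)\le C'b_j\to0$. Take $c_*\le1/C'$. For the flow, the sums become integrals.

(b) Rescale time by $\Lambda$ and let $\Lambda\to\infty$. By continuous dependence it suffices to treat $A=0$, $\Lambda=1$. Let $e$ be the last coordinate vector, let $u=[v;0]-e/\kappa$, and let $\Pi$ be the orthogonal projector onto $q^\perp$. The flow is then

$$\dot q=\kappa\beta\,\widetilde N^{-1}\Pi u .$$

Fix a start with $\beta\neq0$; by symmetry, take $\beta>0$. In the time $d\tau=\kappa\beta\,dt$ we have $q'=\widetilde N^{-1}\Pi u$. The quadratic invariant bounds $\|q\|$ above and below, and

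$$\Big(\frac{u^Tq}{\|q\|}\Big)'=\frac{(\Pi u)^T\widetilde N^{-1}\Pi u}{\|q\|}.$$

Hence the angle from $q$ to $u$ decreases to zero, unless it starts at $\pi$.

In the limit $\kappa=\infty$, $\beta'$ is a bounded multiple of $\beta$, so $\beta$ remains positive while the direction of $q$ tends to $[v;0]$. For all large finite $\kappa$, therefore, $q$ comes within angle $\rho/4$ of $u$ while $\beta$ is still positive, and it remains within that angle. The last entry of $u$ is negative, so $\beta$ reaches zero at a finite $\tau$, which corresponds to $t=\infty$.

Thus, for all large $\kappa$, this orbit eventually remains in $\mathcal T$. This holds for almost every start. We may therefore choose $\kappa$, then a time, and then a compact set as claimed. $\square$

## 4. Prescribed attractors

Call a compact invariant $C^r$ manifold without boundary *$r$-attracting* if, for some $\lambda>r\mu\ge0$, the linearized flow on its normal bundle is $O(e^{-\lambda t})$ and the backward linearized flow on its tangent bundle is $O(e^{\mu t})$.

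We use the persistence theorem [8, 13]. Every vector field sufficiently $C^r$-close to the given one has a $C^r$-close $r$-attracting manifold. This manifold attracts a fixed neighborhood of the original, and the induced vector fields are $C^r$-close. The analogous statement holds for diffeomorphisms close to the time-one map. In particular, a compact subset of the basin stays in the basin under small perturbations.

**Theorem 4.1.** *Let $X$ be a smooth vector field on a compact manifold $\mathcal M$ without boundary, and let $r\ge1$. There are a real matrix $A$ and a positive diagonal $N$, with $\|N-I\|<\varepsilon$, such that:*

(i) *$A$ has a simple real eigenvalue strictly to the left of all its other eigenvalues;*

(ii) *the flow (1.2) has an $r$-attracting copy of $\mathcal M$ in projective space, on which it is $C^r$-conjugate to the flow of a field $X'$ with $\|X'-X\|_{C^r}<\varepsilon$;*

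(iii) *this manifold attracts a random start with probability greater than $1-\varepsilon$.*

*Properties (i)–(iii) hold for all nearby pairs. For all large integers $H$, the iteration (1.1) for $(I+A/H,N)$ also has an invariant copy of $\mathcal M$ satisfying (iii). On it, $H$ steps are conjugate to a map within $C^r$-distance $\varepsilon$ of the time-one map of $X$.*

*Proof.* We make finitely many perturbations, each as small as we please.

• *The flow is reproduced by one scalar feedback.* Let $m=2\dim\mathcal M+1$. Takens' theorem [19, Theorem 3] states that, for a generic vector field $X$ and function $g$, the map

$$\iota=(g,Xg,\dots,X^{m-1}g):\mathcal M\to\mathbb R^m$$

is an embedding. Perturb $X$ and choose $g$ so that this holds. Let $\mu\geq 0$ bound the growth rate of the backward linearized flow of $X$, and fix $\lambda>r\mu$.

Let $B$ be a companion matrix, with ones on its superdiagonal, whose eigenvalues have real part less than $-\lambda$. Along orbits of $X$, the vector $u=\iota(x)$ satisfies $\dot u_l=u_{l+1}$ for $l<m$. Hence

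$$\dot u=Bu+\phi(u)e_m \tag{4.1}$$

for a smooth function $\phi$ on $\iota(\mathcal M)$.

Choose an inner product in which $\langle By,y\rangle\le-\lambda\langle y,y\rangle$. Let $\pi$ be the associated nearest-point projection onto $\iota(\mathcal M)$, and extend $\phi$ to a tubular neighborhood as $\phi\circ\pi$. The field (4.1) at $\pi u$ is tangent to the manifold, and so is orthogonal to $u-\pi u$. Therefore

$$\tfrac12\tfrac{d}{dt}|u-\pi u|^2=\langle B(u-\pi u),u-\pi u\rangle\le-\lambda|u-\pi u|^2 .$$

Thus $\iota(\mathcal M)$ is $r$-attracting. By persistence we may replace $\phi$ with a polynomial. Call the perturbed manifold $\mathcal M_1$.

• *The feedback system lifts to the form (2.1).* Let $V(u)$ list all monomials up to degree $\max(1,\deg\phi)$, ordered by degree, and write $\phi(u)=d^TV(u)$. For any scalar $\vartheta$,

$$V'(u)(Bu+\vartheta e_m)=F_0V(u)+\vartheta SV(u).$$

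Here $S$ is strictly lower triangular, because differentiation lowers degree. The matrix $F_0$ is block diagonal by degree, and its block of degree $l\ge1$ has eigenvalues with real part less than $-l\lambda$.

Replace the trivial equation of degree zero by $\dot z_0=2\lambda(1-z_0)$. This defines $f$ and $F$, with $f+FV(u)=F_0V(u)$, and $V(\mathcal M_1)$ is invariant under (2.1).

To check attraction, let $u$ be the part of $z$ of degree one, and put $y=z-V(u)$ and $\vartheta=d^Tz$. Then

$$\dot y=Fy+\vartheta Sy-\vartheta y_0SV(u).$$

This system is block triangular by degree, and its diagonal blocks are those of $F$. The normal variational equation along $V(\mathcal M_1)$ is consequently block triangular. Its diagonal blocks are blocks of $F$ and the normal variational equation of $\mathcal M_1$. Hence $V(\mathcal M_1)$ is $r$-attracting. Lemma 2.1 and persistence now give a pair satisfying (ii).

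• *A simple leftmost eigenvalue can be added without affecting attraction.* Let $A_3$ and $B_3$ be companion matrices with eigenvalues $-2,-1,3$ and $1,2,3$, respectively. They differ by rank one and have the same determinant, so all eigenvalues of $B_3A_3^{-1}$ equal one.

Perturb the diagonal of a triangular form of $B_3A_3^{-1}$. This gives a matrix $G_3$ with distinct real eigenvalues near one, for which the spectrum of $G_3A_3$ is still in the open right half-plane. After a simultaneous similarity, $G_3$ is diagonal.

Append the block $(\omega A_3,G_3^{-1})$ to the pair. The new normal directions evolve by $-\omega G_3A_3$ plus terms bounded independently of $\omega$. For large $\omega$, (ii) is retained, and $-2\omega$ is the eigenvalue required in (i).

• *Most starting vectors are captured.* Take $v$ on the attractor, and take $\rho$ so that the ball of radius $2\rho$ about $v$ lies in its basin. Pass to (3.1). For large $\Lambda$, properties (i) and (ii) are unaffected, and Lemma 3.1 gives (iii).

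The remaining claims follow from persistence, applied in the discrete case to $H$ Euler steps. A single step is close to the identity and commutes with this map, so it preserves the locally unique attracting manifold. $\square$

For example, let $X$ generate a transitive Anosov flow. Such flows are structurally stable. We obtain an open set of pairs for which (1.2), from most starting vectors, approaches a chaotic attractor containing no eigenvector.

The skewed basis in (2.2) might suggest that ill-conditioned eigenvectors are essential to this behavior. They are not.

**Proposition 4.2.** *Given $X$, $r$, and $\varepsilon$ as above, there is a real pair of even order $2n$, with $N$ diagonal and $\|N-I\|<\varepsilon$, such that $A$ has an eigenvector matrix of condition number less than $1+\varepsilon$. Its flow commutes with multiplication by complex scalars on $\mathbb R^{2n}=\mathbb C^n$, and the induced flow on complex projective space satisfies Theorem 4.1(ii).*

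*Proof.* Take the pair (2.2) from the second step above, and regard $(A+\mathrm i\omega N,N)$ as a real pair of order $2n$. Its flow is

$$\dot p=N^{-1}(\theta-A)p-\mathrm i\omega p,\qquad \theta=\operatorname{Re}(p^*Ap)/p^*p .$$

The induced projective flow does not depend on $\omega$. The calculation in Lemma 2.1 gives the limit

$$\dot z=f+Fz+\operatorname{Re}(d^Tz)Sz .$$

The real part of $z$ solves (2.1). The imaginary part solves a block triangular system with the diagonal blocks of $F$. Thus $V(\mathcal M_1)$ is still $r$-attracting, and persistence applies for suitable $\eta$ and $\delta$.

Finally, $N$ has distinct diagonal entries, so the eigenvectors of $A+\mathrm i\omega N$ tend to the coordinate vectors as $\omega\to\infty$. Its real form is unitarily similar to the direct sum of this matrix and its complex conjugate. $\square$

## 5. Undecidability of convergence

Approximating a vector field does not by itself preserve an unbounded computation. We need a memory that survives the limits in Lemma 2.1 and the discretization. We shall store numbers as logarithms of small blocks of the iterate. These blocks vanish on exactly invariant subspaces, and their growth rates near eigenvectors can be assigned exactly.

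### 5.1. A machine made of timers

A two-counter machine has counters $c_1,c_2\in\{0,1,2,\dots\}$. Each instruction increments a counter, or tests a counter and decrements it if it is positive, or halts. By Minsky's theorem [16, Chapter 14], we can fix one such machine for which halting from $(c_1,c_2)=(c,0)$ is undecidable.

Represent the counters by three positive real variables,

$$w,\qquad a_1=(c_1+\tfrac12)w,\qquad a_2=(c_2+\tfrac12)w .$$

Rewrite the program as a flowchart with nodes $\nu=1,\dots,M$. Node $\nu$ inspects a set $\mathcal V_\nu$ of variables and selects the smallest, $v$. It adds $b_{\nu v'}$ times the value of $v$ to each variable $v'$, and follows an arrow labeled $(\nu,v)$. Five kinds of node suffice.

| Node | $\mathcal V_\nu$ | Action |
|---|---|---|
| test | $\{w,a_1\}$ or $\{w,a_2\}$ | branch only |
| count | $\{w\}$ | add $\pm w$ to $a_1$ or $a_2$ |
| double | $\{v\}$ | add $v$ to itself |
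| idle | $\{w\}$ | none |
| stop | $\{w\}$ | halt |

After each instruction we double all three variables. This leaves the counters unchanged and will make the errors summable. By inserting idle nodes, we ensure that at most two arrows enter any node.

Next introduce *levels* $0,\dots,L$, with $L=3M$, and *timers* $1,\dots,K$. There is one auxiliary timer. There is also a timer $(\nu,v)$ for each $v\in\mathcal V_\nu$, which holds a private copy of $v$. At level $i\ge1$, the value $\Delta_k$ of timer $k$ changes at an integer rate $m_{ki}$. An *edge* $(i,k,i')$ means that the level changes from $i$ to $i'$ when $\Delta_k$ reaches zero.

- Node $\nu$ has the *read level* $3\nu-1$. There its own timers have rate $-1$, the auxiliary timer has rate $1$, and all others have rate $0$.
- Each arrow $(\nu,v)$ has its own *write level*, adjacent to the read level of its destination. There the auxiliary timer has rate $-1$. Timer $(\nu',v')$ has rate $b_{\nu v'}$, increased by one if $\nu'=\nu$.
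- Timer $(\nu,v)$ has one edge, from the read level of $\nu$ to the write level of $(\nu,v)$, or to level $0$ if $\nu$ is a stop node.
- The auxiliary timer has an edge from each write level to the read level of its destination.

All rates at unused levels are zero.

Suppose node $\nu$ is entered with the auxiliary timer at zero. Reading and writing then each last for a time equal to the selected variable. Together they apply the action of the node to every copy and return the auxiliary timer to zero.

We shall use two features of this layout. Every edge has $m_{ki}=-1$, and has $m_{ki'}>0$ unless $i'=0$. Also, the intervals spanned by two edges of the same timer meet, if at all, only at a common target.

### 5.2. A reference flow

Put

$$g_0(x)=-\prod_{i=1}^{2L}(x-i/2),\qquad P(x)=xg_0(x).$$

Then $P(i)=0$ and $P'(i)<0$ at every level. For $k\ge1$, choose a rational polynomial $g_k$ of degree $L$ with

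$$g_k(i)=-m_{ki}\qquad(1\le i\le L). \tag{5.1}$$

We obtain it by subtracting a large multiple of $\prod_{i=1}^L(i-x)$ from the Lagrange interpolant. Thus every $g_k$, including $g_0$, has only simple positive zeros and satisfies $g_k(0)<0$. With $m_{0i}=0$, (5.1) also holds for $k=0$.

**Lemma 5.1.** *There are rational polynomials $\psi_k$ such that, for each edge $(i,k,i')$, the system*

$$\dot x=P(x)+s\psi_k(x),\qquad \dot s=sg_k(x) \tag{5.2}$$

*has an orbit in $s>0$ from the hyperbolic saddle $(i,0)$ to the hyperbolic sink $(i',0)$.*

*Proof.* Suppose $i<i'$; the other case is its mirror image. Set $\psi_k=1$ near $i$. The unstable eigenvector is $(1,1-P'(i))$, so the unstable branch begins with $\dot x>0$ and $s>0$.

Continue $x(t)$ as any smooth function with $\dot x>0$ that, for large $t$, solves $\dot x=P(x)$ in $(i'-\frac12,i')$. Continue $s(t)$ by the second equation, and define

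$$\psi_k(x(t))=\frac{\dot x(t)-P(x(t))}{s(t)} .$$

This function is smooth and vanishes near $i'$. Since $g_k(i')<0$, the orbit tends to $(i',0)$. The definitions for different edges of one timer are compatible, by the layout of their intervals. A connection from a saddle to a sink survives $C^1$-small perturbations, so we may replace $\psi_k$ by a rational polynomial. $\square$

Let $J$ bound the degrees of all these polynomials, and denote their coefficients by $g_{kl}$ and $\psi_{kl}$. Take $z=[y_0;\dots;y_K]$, with blocks $y_k=(y_{k0},\dots,y_{kJ})$, and write $x=y_{00}$. For a small $\sigma>0$, consider

$$\begin{aligned}
\dot y_{00}&=\sigma\sum_l g_{0l}y_{0l}+\sigma\sum_{k\ge1}\sum_l\psi_{kl}y_{kl},\\
\dot y_{k0}&=\sigma\sum_l g_{kl}y_{kl}&&(k\ge1),\\
\dot y_{kl}&=x\,y_{k,l-1}-y_{kl}&&(k\ge0,\ l\ge1).
\end{aligned} \tag{5.3}$$

This has the form (2.1), with $f=0$, $d^Tz=x$, $F$ upper triangular, and $S$ a direct sum of shift matrices. Denote the diagonal blocks by $F_k,S_k,D_k$, and the entries of $D_k$ by $D_{kl}$.

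We now adjust some coefficients to make the growth rates exact. For $0\le k\le K$, $1\le i\le L$, and small $\eta,h\ge0$, define

$$\mu_{ki}=\frac{(1+h\sigma)^{-m_{ki}}-1}{h},\qquad
\zeta^{(i)}_{kl}=\prod_{j=1}^{l}\frac{i}{1+\mu_{ki}-\eta iD_{kj}},$$

where $\mu_{ki}=-\sigma m_{ki}$ if $h=0$. Redefine $g_{k0},\dots,g_{k,L-1}$ by the linear equations

$$\sigma\sum_l g_{kl}\zeta_{kl}^{(i)}=\mu_{ki}-\eta iD_{k0}\qquad(1\le i\le L). \tag{5.4}$$

Divide by $\sigma$, let $\eta,h\to0$, and then let $\sigma\to0$. The equations become the nonsingular Vandermonde system (5.1). The adjustment is therefore small, continuous in the parameters, and rational when they are rational. A row-by-row check gives

$$(F_k+\eta iD_k+iS_k)\,\zeta_k^{(i)}=\mu_{ki}\,\zeta_k^{(i)}. \tag{5.5}$$

The *reference flow* is (5.3), with coefficients adjusted for $\eta=h=0$. For $k\ge1$ write $y_k=s_k\zeta_k$ with $\zeta_{k0}=1$. Collect $y_0$ and the remaining entries of the $\zeta_k$ in a vector $\xi$. The reference flow takes the polynomial form

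$$\dot\xi=U(\xi,s),\qquad \dot s_k=s_kV_k(\xi,s). \tag{5.6}$$

By (5.5), it has equilibria $(\xi_i,0)$ given by $y_0=i\zeta_0^{(i)}$ and $\zeta_k=\zeta_k^{(i)}$, at which $V_k=-\sigma m_{ki}$. For level zero we take $\xi_0=0$, where $V_k=\sigma g_{k0}<0$. We call the invariant set $\{s_l=0\text{ for }l\ne k\}$ *face $k$*.

**Lemma 5.2.** *For small $\sigma$, each $\xi_i$ is a hyperbolic sink of $U(\cdot,0)$. For each edge $(i,k,i')$, the unstable manifold of $(\xi_i,0)$ in face $k$ is one-dimensional, and its branch with $s_k>0$ tends to $(\xi_{i'},0)$.*

*Proof.* At $\sigma=0$, the variables $x$ and $s$ are constant. The other variables have the equilibrium $y_{0l}=x^{l+1}$, $\zeta_{kl}=x^l$, with all transverse eigenvalues equal to $-1$.

We apply Fenichel's slow manifold theorem [9]. Over a compact region of the $(x,s)$ variables, such a manifold of equilibria persists for small $\sigma$ as an attracting, locally invariant graph containing all nearby equilibria. The field on the graph, divided by $\sigma$, converges in $C^1$ to the reduced field.

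The reduced field is $\dot x=P(x)$ on $s=0$, and it is (5.2) on face $k$. Their hyperbolic equilibria and saddle-to-sink connections persist. $\square$

Fix such a rational $\sigma$, small enough that the adjusted $g_k$ still have simple positive zeros and negative constant terms.

### 5.3. Passage between levels

Fix a small compact neighborhood of the equilibria and connections in Lemma 5.2. Call a map

$$\Phi(\xi,s)=\big(\Psi(\xi,s),\ s_1e^{-R_1(\xi,s)},\dots,s_Ke^{-R_K(\xi,s)}\big)$$

*admissible* if it has the following two properties:

- On this neighborhood, $\Psi$ and the $R_k$ are sufficiently $C^1$-close to those of the reference time-one map.
- At its fixed points $(\xi_i',0)$ near $(\xi_i,0)$, we have $R_k=\mu m_{ki}$ exactly, for all $k,i\ge1$ and one common $\mu$.

The number $\mu$ is necessarily close to $\sigma$. All constants below are uniform over admissible maps.

Write $|s|=\max_k|s_k|$. Near each fixed point, Lemma 5.2 provides a norm and a constant $\gamma<1$ such that

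$$\begin{aligned}
|\Psi(\xi,s)-\xi_i'|&\le\gamma|\xi-\xi_i'|+C|s|,\\
|R_k(\xi,s)-R_k(\xi_i',0)|&\le C(|\xi-\xi_i'|+|s|).
\end{aligned} \tag{5.7}$$

Define the boxes

$$\mathcal B_i=\Big\{|\xi-\xi_i'|\le \frac{C\rho_0}{1-\gamma},\quad 0\le s_k\le\rho_0\text{ for all }k\Big\}.$$

Fix $\rho_0<1$ so small that $|x-i|\le1/4$ in each box, that $|R_k-\mu m_{ki}|\le\mu/2$ there for $i\ge1$, and that every $R_k$ is bounded below by a positive constant in $\mathcal B_0$.

By (5.7), an orbit can leave a box only when some $s_k$ exceeds $\rho_0$. Every orbit in $\mathcal B_0$ converges to $(\xi_0',0)$. We identify the timer values with

$$\Delta_k=-\log s_k .$$

**Lemma 5.3.** *There are constants $Q,C_1$ with the following property. Let $(i,k,i')$ be an edge. Suppose an orbit of an admissible map starts in $\mathcal B_i$ with all $s_l>0$, and that*

$$\tau:=\Delta_k\ge Q,\qquad \Delta_l+m_{li}\tau\ge Q+\log(1+\tau)\quad(l\ne k). \tag{5.8}$$

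*Then it later reaches a point of $\mathcal B_{i'}$ whose timer values satisfy*

$$|\Delta_l'-\Delta_l-m_{li}\tau|\le C_1\quad\text{for all }l .$$

*Proof.* Let $T$ be the last step before the orbit first leaves $\mathcal B_i$. Since $\Delta_k$ decreases by at least $\mu/2$ per step, $T\le2\tau/\mu$.

By (5.7), the accumulated error in the approximation $\Delta_l(t)\approx\Delta_l+\mu m_{li}t$ is at most a constant times $1+\sum_{t'<t}|s(t')|$. A timer with nonzero rate varies monotonically, and at least geometrically, so it contributes $O(1)$ to this sum.

As long as the errors are at most $C_0$, a timer with zero rate satisfies $s_l\le e^{C_0-Q}/(1+\tau)$. Its contribution is then $O(e^{C_0-Q})$. Choose $C_0$ first and $Q$ much larger. Induction gives

$$\Delta_l(t)=\Delta_l+\mu m_{li}t+O(1),\qquad 0\le t\le T+1, \tag{5.9}$$

with a constant independent of $Q$.

Taking $l=k$ yields $\mu T\le\tau+O(1)$. By (5.8) and (5.9), no other timer with $m_{li}\le0$ can cause the exit. Those with $m_{li}>0$ have decreasing $s_l$. Hence $s_k$ causes the exit, and $\mu T=\tau+O(1)$. At step $T$, therefore, $s_k$ is bounded below by a positive constant, while $s_l=O(e^{-Q})$ for $l\ne k$.

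Consider any limit of these exit points as $Q\to\infty$ and $\Phi$ tends to the reference map. It lies in face $k$. Since $T\to\infty$, it has an entire backward orbit in the reference box. Along that orbit $s_k\to0$ geometrically, and then $\xi\to\xi_i$ by (5.7). The limit point thus lies on the connection of Lemma 5.2, outside a fixed initial segment.

There is a single number $T_1$ of steps after which all such limit points lie in the box of half the size about $(\xi_{i'},0)$. By compactness, for $Q$ large and $\Phi$ close enough to the reference map, the actual orbit lies in $\mathcal B_{i'}$ at step $T+T_1$. These last steps change each $\Delta_l$ by $O(1)$. $\square$

### 5.4. The main theorem

Call $(A,N)$ an *$\varepsilon$-regular pair* if it satisfies the following conditions:

- Both matrices are rational, $N$ is diagonal, and $\|A-I\|,\|N-I\|<\varepsilon$.
- All eigenvalues of $A$ are real, and the smallest is simple with eigenvector $e_1$.
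- The direction $e_1$ is a locally attracting fixed point of (1.1).

**Theorem 5.4.** *There is an integer $n$ such that the following statements hold for every $\varepsilon\in(0,1/4]$.*

(a) *There are one $\varepsilon$-regular pair of order $n$ and a computable sequence of rational vectors $v_c$ with this property. If the machine halts on input $c$, then (1.1), started at $v_c$, converges in angle to $e_1$. Otherwise $\theta_j$ has no limit. The same statement holds for the flow (1.2), with another $\varepsilon$-regular pair.*

(b) *There is a computable sequence of $\varepsilon$-regular pairs of order $n+1$, indexed by $c$, for which the same alternative holds for (1.1) from a random start with probability greater than $1-\varepsilon$.*

*Consequently, both convergence in angle and convergence to the leftmost eigenvector are undecidable in each of these settings.*

*Proof.* Apply (2.2) to (5.3), with the coefficients (5.4). The order is $n=1+(K+1)(J+1)$, which does not depend on $\varepsilon$. Choose a small rational $\eta$, and then a small rational $\delta$. Write $A_h$ for the resulting matrix, where $h=0$ or $h=1/H$ with $H$ a large integer. This matrix is rational, is computable from $H$, and tends to $A_0$ as $h\to0$.

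• *The spectrum is real.* Since $f=0$, we have $A_he_1=0$. The other eigenvalues are the zeros $\lambda$ of

$$\det\big(F_k+\lambda(D_k+\eta^{-1}S_k)\big),\qquad 0\le k\le K .$$

Let $d_k=\deg g_k$. The indices $l>d_k$ form a trailing triangular block and contribute the positive zeros $1/D_{kl}$. Elimination in the leading block, of order $d_k+1$, shows that $\lambda=\eta t$ is a zero whenever

$$\eta tD_{k0}+\sigma\sum_{l=0}^{d_k}g_{kl}\prod_{j=1}^l\frac{t}{1-\eta tD_{kj}}=0 .$$

For small $\eta$ and $h$, the left side retains the $d_k$ sign changes of $g_k$ on the positive axis. The product of all $d_k+1$ zeros is

$$-\sigma g_{k0}\Big/\prod_{l\le d_k}D_{kl}>0 .$$

The last zero is therefore also real and positive. Hence $0$ is the simple leftmost eigenvalue of $A_h$.

The projective Euler map has Jacobian $I+hF$ at $z=0$, and $F$ is triangular with negative diagonal. Thus $(I+hA_h,N)$ is $\varepsilon$-regular for small $h>0$.

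• *The eigensolver is an admissible map.* In the coordinate $z$, one step of (1.3) is

$$z\longmapsto\frac{z+h\,(F+\theta D+(\theta/\eta)S)z}{1+h(\theta-\eta x)} .$$

Each block $y_k$ with $k\ge1$ is multiplied by a matrix that depends on $z$ only through $\theta$ and $x$. The map therefore extends smoothly to the coordinates $(\xi,s)$, and it multiplies each $s_k$ by a positive smooth factor. By Lemma 2.1 and the convergence of Euler's method, its $H$th iterate has the required closeness to the reference map. We may also assume that $|\theta/\eta-i|\le1/3$ in $\mathcal B_i$.

It remains to check the rates. By (5.5) with $k=0$, the point with $y_0=i\zeta_0^{(i)}$ and $s=0$ is an exact eigenvector of $A_h$, with eigenvalue $\eta i$. So $\theta=\eta i$ there, whatever the value of $\delta$.

For $k\ge1$, (5.5) then shows that $\zeta_k^{(i)}$ is fixed and that $s_k$ is multiplied by $(1+h\sigma)^{-m_{ki}}$. The rates are therefore exact, with $\mu=H\log(1+\sigma/H)$. For $h=0$, the same argument applies to the time-one map, with $\mu=\sigma$.

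• *The orbit executes the program.* Put $w_*=C_2(c+1)$, where $C_2$ is a large integer. Let $\mathcal U_c$ be the following open set of starts in the box of the first read level:

- $\xi$ lies in a fixed small ball;
- the auxiliary amplitude lies in $(\rho_0/2,\rho_0)$;
- the copies of $w,a_1,a_2$ are within distance one of $w_*$, $(c+\frac12)w_*$, and $\frac12w_*$, respectively.

We use the same set for all small $h$.

As long as Lemma 5.3 applies, a passage through a read level and a write level performs the action of the node on every copy, with error $O(1)$. It also leaves the auxiliary timer at $O(1)$. Each instruction uses a bounded number of nodes. Thus, during instruction $j$, copies of the same variable differ by $O(j+1)$.

Select one copy of each variable, and let $w_j$ be the value of the copy of $w$ at the start of instruction $j$. For either counter, let $E_j$ be the discrepancy at that time in the identity $a_l=(c_l+\frac12)w$. The counters are at most $c+j$, so

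$$w_{j+1}=2w_j+O(j+1),\qquad E_{j+1}=2E_j+O\big((j+1)(c+j+1)\big).$$

Divide by $2^{j+1}$ and sum. This gives

$$2^{-j}w_j=w_*+O(1),\qquad 2^{-j}E_j=O(c+1),$$

with constants independent of $c$, $j$, and $C_2$.

For large $C_2$, it follows that $w_j\ge2^{j-1}w_*$. Moreover, at every node of instruction $j$, each copy is within $w_j/8$ of its ideal value computed from $w_j$ and the true counters. Ideal values, and ideal differences in tests, are at least $w_j/2$. Hence every test has the correct outcome.

At each passage, both $\tau$ and the predicted values of the other timers in (5.8) are at least $w_j/4-O(1)$, while $\tau=O((c+j+1)w_j)$. Thus (5.8) holds when $C_2$ is large. This closes the induction on passages.

• *Halting is equivalent to convergence.* If the machine halts, the orbit enters $\mathcal B_0$ and converges to $z=0$, which is the direction $e_1$. Otherwise it visits the boxes of at least two different levels infinitely often, so its Rayleigh quotient has no limit.

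The set $\mathcal U_c$ is given by explicit inequalities involving $c$ and finitely many constants, which may be taken rational. We can therefore compute a rational unit vector $v_c$ and a rational $\rho_c\in(0,1]$ such that the ball of radius $2\rho_c$ about $v_c$ lies in $\mathcal U_c$.

Fixing $H$ proves (a) for the iteration. For the flow, replace $A_0$ by $I+tA_0$ with a small rational $t>0$, which only rescales time.

• *The starting vector can be random.* Form (3.1) from $(A_h,N)$ and $v=v_c$, and take $\rho=\rho_c$. The constants $c_*$ and $\Lambda_0$ of Lemma 3.1 can be chosen rational and uniform in small $h$. Decreasing $\varepsilon$ if necessary, we take it to be rational.

By Lemma 3.1(b), there are positive integers $\kappa,\Lambda,H,j$, with $H$ as large as required above, such that

$$\Lambda\ge\Lambda_0,\qquad h\le c_*/\Lambda,\qquad h\|\widetilde A\|<\varepsilon,\qquad \Pr(q_j\in\mathcal T)>1-\varepsilon .$$

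Such integers can be found effectively. Indeed, for each choice the last event is an open set defined by rational polynomial inequalities, so its probability can be computed from below. Run these computations in parallel over all choices until one succeeds.

The pair $(I+h\widetilde A,\widetilde N)$ is $\varepsilon$-regular: its additional eigenvalue is $1+h\Lambda$, and its additional multiplier at $e_1$ is $1-h\Lambda$. By Lemma 3.1(a), with probability greater than $1-\varepsilon$ its orbit is asymptotic to an orbit from $\mathcal U_c$. This proves (b). $\square$

For comparison, take the matrix $A$ of part (a), and let $y$ be the left eigenvector for its smallest eigenvalue. With $N=A$, the method is inverse iteration. With $N=I$, it applies the commuting factors $1+\theta_j-A$, whose eigenvalues are positive and are largest, by a uniform margin, at $e_1$. In both cases convergence to $e_1$ is equivalent to $y^Tp_0\ne0$. The diagonal preconditioner replaces this linear test with the halting problem.

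## 6. Summary

For nonsymmetric matrices, the preconditioned flow can approximate any smooth dynamics on a closed manifold, and convergence of both the flow and the iteration is undecidable. This explains why the solution formula and convergence criterion for $N=I$ have no general preconditioned counterpart that decides convergence. Any algorithmically checkable sufficient condition must miss some convergent instances, even among regular pairs of a fixed order.

The results have limits. We have not estimated the dimensions required. The matrices in Theorem 5.4 have clustered spectra, we do not control their eigenvector conditioning, and we do not assert that they satisfy the contraction condition of [7, Theorem 6.3]. Sufficient conditions that weigh the preconditioner against spectral separation and conditioning are therefore unaffected.

Theorem 5.4 also depends on exact arithmetic. Its nonconvergent orbits linger ever closer to unwanted eigenvectors, one of which a residual test would accept. The attractors of Theorem 4.1, by contrast, persist under perturbation. It remains open whether these phenomena occur when the preconditioner is tied to the matrix, for instance when $N$ is the diagonal or the symmetric part of $A$.
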